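# The Price of Limited Allocation in Uncapacitated *p*-Hub Center Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the hub center problem, *p* hubs are located so that the most expensive origin-destination path is as cheap as possible. We ask by what factor this cost can grow when each node may use only *r* of the hubs. Costs are symmetric and satisfy the triangle inequality, and α is the discount factor. For single allocation and *p* ≥ 180, the worst-case factor is exactly (1+3α)/(1+α) if α ≤ 1/2 and (3−α)/(2−α) if α ≥ 1/2. Further allocations at first do not help: the factor is unchanged up to *r* of order √*p* (for 1/2 < α < 2/3 we prove this up to order *p*^{1/3}). It later falls to a second constant, 1+α or (4+α)/3 respectively, and stays there until *r* is linear in *p*. This second level begins at *r* = Θ(√*p*) if 0 < α ≤ 1/2, and at *r* = Θ(√(*p* log *p*)) if α > 1/2.

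**Keywords:** Facility planning and design, Hub center, *r*-allocation, worst-case analysis.

## 1 Introduction

The designer of a hub network must decide how many hubs each node is connected to. Single allocation is simple to operate, whereas multiple allocation gives shorter paths. For time sensitive deliveries, the relevant measure of this trade-off is the length of the longest path, which is the *hub center* objective [5].

Ernst, Hamacher, Jiang, Krishnamoorthy and Woeginger [8] study the uncapacitated single and multiple allocation *p*-hub center problems (USApHCP and UMApHCP) side by side. They prove that the two optimal values agree when the discount factor is zero. They also observe that the values often agree on benchmark data, and suggest exploiting this algorithmically; see [9]. For a positive discount factor α, their Proposition 5.1 implies that the ratio of the two values is at most $1+2/\alpha$.

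Yaman [12] introduced *r-allocation*, in which each node uses at most $r$ hubs. Her experiments with the median objective show significant savings over single allocation already for $r=2$ or $3$. Brimberg et al. [3] give formulations and heuristics for the center objective. The complexity of allocation to fixed hubs is studied in [4, 8], and approximation algorithms for hub center problems are given in [2, 6]. To our knowledge, the worst-case cost of the allocation limit itself has not been determined for the center objective, even for $r=1$.

In this paper we study that cost on a complete network with node set $\mathcal N$. The costs satisfy $c_{ij}=c_{ji}\ge0$, $c_{ii}=0$ and the triangle inequality. As in [8], distinct nodes may be at distance zero. Given a set $H\subseteq\mathcal N$ of $p$ hubs, an *r-allocation* assigns to each node $i$ a nonempty set $A(i)\subseteq H$ of at most $r$ hubs. Its cost is

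$$\max_{i,j\in\mathcal N}\ \min_{k\in A(i),\ l\in A(j)}\ (c_{ik}+\alpha c_{kl}+c_{lj}),$$

where $\alpha\in[0,1]$ and the pairs $i=j$ are included. Replacing $A(k)$ by $\{k\}$ for a hub $k$ never increases the cost, so it does not matter whether this is required.

Let $z_r(H)$ be the least cost of an $r$-allocation, and let $z_r=\min_H z_r(H)$. Thus $z_1$ and $z_p$ are the optimal values of USApHCP and UMApHCP. The *price of r-allocation* is

$$P_\alpha(p,r)=\sup\, z_r/z_p,$$

taken over all networks with $z_p>0$. Since $P_0(p,r)=1$ by [8], we assume $\alpha>0$.

The sets $A(i)$ resemble the 2-hop labels of [7]. Square-root thresholds are familiar from additive spanners [1] and distance oracles [11], and we borrow from that work the ideas of clustering dense neighbourhoods and of keeping the nearest hubs of each node. Those results bound the stretch of individual paths. Here the discounted hub arcs are freely available, only the longest path counts, and our bounds do not depend on the number of nodes.

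The main result is stated in Section 2. We prove the upper bounds in Section 3 and construct matching networks in Section 4. Section 5 contains conclusions and the cases left open.

## 2 The two levels of the price

Define

$$\rho(\alpha)=\begin{cases}\dfrac{1+3\alpha}{1+\alpha},&\alpha\le 1/2,\\[2mm] \dfrac{3-\alpha}{2-\alpha},&\alpha\ge 1/2,\end{cases}\qquad\qquad \sigma(\alpha)=\begin{cases}1+\alpha,&\alpha\le 1/2,\\[2mm] \dfrac{4+\alpha}{3},&\alpha\ge 1/2.\end{cases}$$

Then $1<\sigma(\alpha)<\rho(\alpha)\le2$ for $0<\alpha\le1$.

**Theorem 2.1**

*(i) For all $p$ and $r$ we have $P_\alpha(p,r)\le\rho(\alpha)$. Equality holds in each of the following cases:*

- *$\alpha\le1/2$ and $p\ge(2r+1)(2r+2)$;*
- *$1/2<\alpha<2/3$ and $p\ge90r^3$;*
- *$\alpha\ge2/3$ and $p\ge180r^2$.*

*(ii) If $\alpha\le1/2$ and $r+2\le p<(r+1)(r+2)/2$, then $P_\alpha(p,r)=\sigma(\alpha)$.*

*(iii) If $\alpha>1/2$ and $4\lceil\sqrt{2p\ln p}\,\rceil\le r\le(p-4)/8$, then $P_\alpha(p,r)=\sigma(\alpha)$.*

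*(iv) If $\alpha>1/2$, $p$ exceeds an absolute constant and $r\le\frac1{15}\sqrt{p\ln p}$, then*

$$P_\alpha(p,r)\ge1+\min\Big\{\frac34,\ \frac{1+\alpha}{4-2\alpha}\Big\}>\sigma(\alpha).$$

Part (i) follows from Propositions 3.1 and 4.2, part (ii) from Propositions 3.2 and 4.3, and part (iii) from Propositions 3.3 and 4.3. Part (iv) is Proposition 4.4.

Taking $r=1$ in (i) gives the exact worst-case quality of UMApHCP as a lower bound for USApHCP when $p\ge180$. For example, it is $9/5$ at $\alpha=3/4$. For $\alpha\le1/2$, the price is $\rho(\alpha)$ for all $r\le\sqrt p/2-1$ and is $1+\alpha$ for all $\sqrt{2p}\le r\le p-2$. Hence the whole fall between the two levels takes place while $r$ changes by a constant factor.

## 3 Upper bounds

All bounds in this section hold for an arbitrary hub set $H$ with $z_p(H)>0$. Applying them to an optimal hub set of UMApHCP bounds $P_\alpha(p,r)$.

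### 3.1 Routes and aims

Scale the costs so that $z_p(H)=1$. Every pair $(i,j)$ then has a path $(i,k,l,j)$ with $k,l\in H$ and cost at most 1. We call such a path a *route*. Let $\nu(i)$ be a hub nearest to $i$, and let $\delta_i=c_{i\nu(i)}$. The route of $(i,i)$ shows that $\delta_i\le1/2$. The route between two hubs $k,l$ shows that $\alpha c_{kl}\le1$.

For nodes $i$ and $w$, define

$$D(i,w)=\min_{k\in H}\,(c_{ik}+\alpha c_{kw}).$$

We say that $i$ *aims at* $w$ if $A(i)$ contains a hub attaining this minimum. If $w$ is a hub, then $D(i,w)\le c_{iw}$. A route $(i,k,l,w)$ gives

$$D(i,w)\le1-(1-\alpha)c_{lw}\le1-(1-\alpha)\delta_w\le 1.\tag{1}$$

If $i$ aims at $w$ and $j$ aims at $w'$, then by the triangle inequality the cost of the pair $(i,j)$ is at most

$$D(i,w)+\alpha c_{ww'}+D(j,w').\tag{2}$$

In particular, aiming at a hub gives the same upper bounds as being allocated to it.

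Finally, let $k$ and $l$ be hubs. Since $c_{\nu(i)l}\le\delta_i+c_{ik}+c_{kl}$, replacing $k$ by $\nu(i)$ in a path $(i,k,l,j)$ increases its cost by at most

$$(1+\alpha)\delta_i-(1-\alpha)c_{ik}\le2\alpha\delta_i.\tag{3}$$

### 3.2 Single allocation

**Proposition 3.1** *For every $\alpha$, $z_1(H)\le\rho(\alpha)z_p(H)$.*

**Proof.** Let $v$ be a node with the largest value $\delta=\delta_v$, and let $\beta=\min\{2\alpha,1\}$. We compare two single allocations.

First allocate every $i$ to $\nu(i)$. Applying (3) at both ends of a route bounds the cost by $1+4\alpha\delta$. Since discounted hub arcs cost at most 1, the cost is also at most $1+2\delta$. It is therefore at most $1+2\beta\delta$.

Second, let every node aim at $v$. By (1) and (2), the cost is at most $2-2(1-\alpha)\delta$.

Use the first allocation if $2\delta\le1/(1+\beta-\alpha)$, and the second otherwise. In both cases the cost is at most $1+\beta/(1+\beta-\alpha)=\rho(\alpha)$. ∎

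### 3.3 A clustering heuristic

Let $C(i)=\{k\in H:c_{ik}\le1/2\}$.

**Heuristic 1**

**Step 1.** Set $t=0$. No hub belongs to a cluster.

**Step 2.** While $t\le r$ and some $C(i)$ contains more than $r-t$ unclustered hubs, make these hubs a new cluster and increase $t$ by one.

**Step 3.** Allocate every node $i$ to the unclustered hubs in $C(i)$. For each cluster $Q$, let $i$ also aim at a hub $w\in Q$ that minimizes $D(i,w)$.

**Proposition 3.2** *For every $\alpha$, if $p<(r+1)(r+2)/2$, then Heuristic 1 finds an $r$-allocation of cost at most $(1+\alpha)z_p(H)$.*

**Proof.** If $r+1$ clusters were formed, they would contain at least $(r+1)+r+\dots+1>p$ hubs. So Step 2 stops with $t\le r$, and each node receives at most $(r-t)+t$ hubs.

Each $A(i)$ contains a hub nearest to $i$. This is clear if $\nu(i)$ is unclustered. If $\nu(i)\in Q$, then the hub $k$ chosen for $Q$ satisfies $c_{ik}\le D(i,\nu(i))\le\delta_i$.

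Consider a route $(i,k,l,j)$. By symmetry assume $c_{ik}\le c_{lj}$, so that $k\in C(i)$. If $k$ is unclustered, then $k\in A(i)$. Replace $l$ by a nearest hub of $j$ in $A(j)$. By (3), the cost increases by at most $2\alpha\delta_j\le\alpha$.

If $k$ lies in a cluster $Q$, then $i$ and $j$ aim at hubs $w,w'\in Q$ with

$$D(i,w)\le D(i,k)\le c_{ik},\qquad D(j,w')\le D(j,k)\le c_{jl}+\alpha c_{lk}.$$

The cluster lies within distance $1/2$ of a single node, so $c_{ww'}\le1$. Hence (2) is at most $1+\alpha$. ∎

### 3.4 Large discount factors

For $\alpha>1/2$, the factor $1+\alpha$ can be improved. Choosing common hubs that meet the neighbourhoods of all nodes would make $r$ depend on $|\mathcal N|$. We avoid this by using a *disperser*, whose existence follows from the standard random construction (see [10]).

**Proposition 3.3** *Let $\alpha\ge1/2$ and $s=\lceil\sqrt{2p\ln p}\,\rceil$. If $r\ge4s$, then $z_r(H)\le\frac{4+\alpha}{3}z_p(H)$.*

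**Proof.** We may assume $r<p$, so that $2\le s<p$. For each $y\in H$, form a set $g(y)$ by drawing $s$ hubs independently and uniformly. For given $s$-element sets $X,Y\subseteq H$, the probability that $g(y)\cap X=\emptyset$ for all $y\in Y$ is

$$(1-s/p)^{s^2}\le\exp(-s^3/p)\le p^{-2s}.$$

There are fewer than $p^{2s}$ pairs $(X,Y)$. We can therefore fix $g$ so that every $s$-element set $X$ is disjoint from $g(y)$ for fewer than $s$ hubs $y$.

Put $\eta=(1+\alpha)/3\ge1/2$. Let $X(i)$ consist of $s$ hubs nearest to $i$, including $\nu(i)$. Call $i$ *heavy* if all of $X(i)$ lies within distance $\eta$ of $i$, and *light* otherwise. If $i$ is light, then $X(i)$ contains every hub within distance $\eta$ of $i$. If there is a light node $v$ with $\delta_v>1-\eta$, fix one.

Let each node $i$ aim at the following hubs, of which there are at most $4s$:

- the hubs in $X(i)$;
- the hubs in $g(\nu(i))$;
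- the hubs $y$ with $g(y)\cap X(i)=\emptyset$;
- the hubs in $X(v)$, if $v$ exists.

We show that every pair $(i,j)$ costs at most $1+\eta$.

Suppose first that one of the two nodes, say $i$, is heavy. If $g(\nu(j))$ and $X(i)$ share a hub $w$, then both nodes aim at $w$, and the cost is at most $\eta+1$ by (1) and (2). Otherwise both aim at $\nu(j)$, and the cost is at most $1+\delta_j\le3/2\le1+\eta$.

Now suppose both nodes are light. Take a route $(i,k,l,j)$ and assume by symmetry that $c_{lj}\le c_{ik}$. Then $c_{lj}\le1/2\le\eta$, so $j$ aims at $l$. There are three cases.

(a) If $c_{ik}\le\eta$, then $i$ aims at $k$ and the cost is at most 1.

(b) If $c_{ik}>\eta$ and $\delta_i\le1-\eta$, replace $k$ by $\nu(i)$. By (3), the cost is at most $1+(1+\alpha)(1-\eta)-(1-\alpha)\eta=1+\eta$.

(c) If $\delta_i>1-\eta$, then $v$ exists. Let $(i,k',l',v)$ be a route. Since $c_{l'v}\le1-\delta_i<\eta$, the hub $l'$ belongs to $X(v)$, and both $i$ and $j$ aim at it. Moreover $D(i,l')\le1-\delta_v<\eta$ and $D(j,l')\le1$. The cost is less than $1+\eta$. ∎

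## 4 Lower bounds

### 4.1 Layouts

A lower bound must allow the $r$-allocation solution to choose its own hubs. We first remove this difficulty.

**Definition 4.1** *A* layout *consists of hubs, terminals and a number $M>0$. Each terminal $u$ has a nonempty* list *$L(u)$ of hubs, with* access costs *$b_{uk}>0$ for $k\in L(u)$. Hubs are joined by links of nonnegative length. Besides the links that are named explicitly, there are always*

- *a* list link *of length $\alpha(b_{uk}+b_{ul})$ between any two hubs $k,l$ of a list $L(u)$;*
- *a* default link *of length $M$ between any two hubs.*

*Let $d$ be the shortest path distance along links. The layout is* feasible *if*

$$\min_{k\in L(u)}(b_{uk}+d_{kw})\le M\quad\text{and}\quad\min_{k\in L(u),\,l\in L(v)}(b_{uk}+d_{kl}+b_{vl})\le M$$

*for all hubs $w$ and all terminals $u,v$, including $u=v$. A* potential *is a function $\phi$ on the hubs that changes along each link by at most the length of that link.*

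**Proposition 4.1** *Consider a feasible layout with at most $p$ hubs. Suppose that for every choice of nonempty sets $A(u)\subseteq L(u)$ of size at most $r$, there are terminals $i,j$ and a potential $\phi$ with*

$$\min_{k\in A(i)}\big(b_{ik}+\phi(k)\big)+\min_{l\in A(j)}\big(b_{jl}-\phi(l)\big)\ge Z.\tag{4}$$

*Then $P_\alpha(p,r)\ge Z/M$.*

**Proof.** Build a graph in which any two hubs $k,l$ are joined by an edge of length $d_{kl}/\alpha$. Add $p+1$ copies of each terminal $u$, and join each copy to every $k\in L(u)$ by an edge of length $b_{uk}$. If there are fewer than $p$ hubs, attach additional hubs to one of them by edges of length zero. Let $c$ be the shortest path distance in this graph.

Because of the list links, passing through a copy never shortens a path between hubs. Hence $\alpha c_{kl}=d_{kl}$. Feasibility and the default links give $z_p\le M$. Also $z_p>0$, because under any choice of hubs some copy is not a hub and has a round trip of positive cost.

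Now choose any $p$ nodes as hubs, together with any $r$-allocation $A'$. Each terminal $u$ has a copy $u'$ that was not chosen. For each $x\in A'(u')$, take a shortest path from $u'$ to $x$. Its first edge leads to some $k\in L(u)$, and $c_{u'x}=b_{uk}+c_{kx}$. Let $A(u)$ be the set of these hubs $k$, and take $i,j,\phi$ as in (4).

If $x\in A'(i')$ and $y\in A'(j')$ correspond to $k\in A(i)$ and $l\in A(j)$, then

$$c_{i'x}+\alpha c_{xy}+c_{yj'}\ \ge\ b_{ik}+\alpha(c_{kx}+c_{xy}+c_{yl})+b_{jl}\ \ge\ b_{ik}+d_{kl}+b_{jl}.$$

Since $d_{kl}\ge\phi(k)-\phi(l)$, this is at least $Z$. Hence $z_r\ge Z$. ∎

### 4.2 The first level

In the next three layouts, every pair of terminals has hubs of its own that serve it cheaply. With few allocations, some pair receives none of them.

**Proposition 4.2** *In each of the three cases of Theorem 2.1(i), $P_\alpha(p,r)\ge\rho(\alpha)$.*

**Proof.** *Case 1: $\alpha\le1/2$.* Take $n=2r+2$ terminals and a hub $(u,v)$ for each ordered pair of distinct terminals. This gives $(2r+1)(2r+2)$ hubs. The list $L(u)$ consists of the hubs $(u,v)$, with access cost 1. Join $(u,v)$ to $(v,u)$ by a link of length $2\alpha$, and let $M=2+2\alpha$.

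Distinct terminals are connected at cost $2+2\alpha$, and a round trip costs 2. Terminal $u$ reaches a hub $(v,w)$ with $v\ne u$ through $(u,v)$ and $(v,u)$, at cost at most $1+4\alpha\le M$. So the layout is feasible.

Since $nr<\binom n2$, there are $i\neq j$ with $(i,j)\notin A(i)$ and $(j,i)\notin A(j)$. For $m\notin\{i,j\}$, put

$$\phi(i,m)=3\alpha,\qquad\phi(m,i)=\phi(i,j)=\alpha.$$

Use the opposite values when $i$ and $j$ are interchanged, and zero on all other hubs. Along each named link, and within each list, $\phi$ varies by at most $2\alpha$. Its range has length $6\alpha\le M$. Thus $\phi$ is a potential, and (4) holds with $Z=2+6\alpha$.

In the remaining two cases, let

$$M=4-2\alpha,\qquad\gamma=2-2\alpha=M-2,\qquad Z=6-2\alpha,$$

so that $Z/M=\rho(\alpha)$. The letter $B$ denotes a set of two terminals. We say that $u$ *mentions* $v$ if $A(u)$ contains a hub whose set $B$ contains $v$. A terminal mentions at most $2r$ terminals.

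*Case 2: $1/2<\alpha<2/3$.* Take $n=4r+2$ terminals and a hub $(u,B)$ for every $u$ and $B$. There are $n\binom n2\le90r^3$ hubs. The list $L(u)$ consists of the hubs $(u,B)$, with access cost 1. Call $(u,B)$ a *main* hub if $u\in B$.

Join the two main hubs of each $B$ by a link of length $\gamma$. Join every other hub $(u,B)$ by *long* links of length $M-1$ to the two main hubs of $B$, and to $(v,\{u,v\})$ for every $v\ne u$.

Distinct terminals are connected at cost $2+\gamma=M$, and a round trip costs 2. For $v\neq u$, terminal $v$ reaches a hub $(u,B)$ at cost at most $M$. It does so through $(v,B)$ if $(u,B)$ is a main hub, and through $(v,\{u,v\})$ otherwise. So the layout is feasible.

Since $2rn<\binom n2$, there are $i\ne j$ neither of which mentions the other. Put

$$\phi(i,B)=\begin{cases}2-\alpha,&j\notin B,\\1-\alpha,&j\in B,\end{cases}\qquad\phi(m,\{i,m\})=\alpha\quad(m\notin\{i,j\}).$$

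Again use the opposite values when $i$ and $j$ are interchanged, and zero elsewhere. The links of length $\gamma$ are respected. Within a list, $\phi$ varies by at most $\max\{1,2\alpha\}=2\alpha$. The range of $\phi$ has length $M$.

It remains to check the long links. Apart from $\pm(2-\alpha)$, all values lie in $[-\alpha,\alpha]$, and $2\alpha\le M-1$. By symmetry, it therefore suffices to show that a long link from a hub $(i,B)$ with $j\notin B$ ends at a value of at least $(2-\alpha)-(M-1)=\alpha-1$.

- If $B=\{i,m\}$, the link ends at a non-main hub of the form $(u,B)$ or $(m,B')$. Its value is $0$, except that $\phi(j,B)=\alpha-1$.
- If $i\notin B$, the link ends at a main hub of $B$, with value $0$, or at a hub $(v,\{i,v\})$, with value $\alpha$ or $\alpha-1$.

Thus $\phi$ is a potential. Both minima in (4) equal $3-\alpha$, as required.

*Case 3: $\alpha\ge2/3$.* Take two disjoint sets $T_0,T_1$ of $4r+1$ terminals each. For every pair $B=\{u,v\}$ of terminals, create a *block* of four hubs

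$$(u,B),\quad(v,B),\quad(T_0,B),\quad(T_1,B),$$

joined pairwise by links of length $\gamma$. There are $2(8r+2)(8r+1)\le180r^2$ hubs. The list of $u\in T_s$ contains the hubs $(u,B)$ with $u\in B$, at access cost 1. It also contains all hubs $(T_s,B)$, at access cost 2.

Any two terminals are connected at cost at most $2+\gamma=M$. Any terminal reaches any hub through some $(T_s,B)$ at cost at most $2+\gamma$. So the layout is feasible.

Since $2r(8r+2)<(4r+1)^2$, there are $i\in T_0$ and $j\in T_1$ neither of which mentions the other. Define $\phi$ block by block, where $m\notin\{i,j\}$.

- If $B=\{i,m\}$, put $\phi(i,B)=2-\alpha$ and give the other three hubs the value $\alpha$.
- If $B=\{j,m\}$, put $\phi(j,B)=\alpha-2$ and give the other three hubs the value $-\alpha$.
- If $B=\{i,j\}$, put $\phi(i,B)=1-\alpha$, $\phi(j,B)=\alpha-1$, and zero on the other two hubs.
- For every other $B$, put $\phi(T_0,B)=1-\alpha$, $\phi(T_1,B)=\alpha-1$, and zero on the other two hubs.

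The values within a block differ by at most $\gamma$, and the range has length $M$. For the list links, extend $\phi$ to the terminals by $\phi(i)=\gamma$, $\phi(j)=-\gamma$ and $\phi(m)=0$. It suffices to check that $|\phi(k)-\phi(u)|\le\alpha b_{uk}$ for all $k\in L(u)$.

When $b_{uk}=1$, this difference is $0$, $1-\alpha$ or $\alpha$. When $b_{uk}=2$, we have $|\phi(k)|\le\alpha$ and $|\phi(u)|\le\gamma\le\alpha$, where the last inequality uses $\alpha\ge2/3$. Thus $\phi$ is a potential.

A hub in $A(i)$ either has access cost 1 and value $2-\alpha$, or has access cost 2 and value at least $1-\alpha$. The first minimum in (4) is therefore at least $3-\alpha$. By symmetry, so is the second. ∎

### 4.3 The second level

**Proposition 4.3** *We have $P_\alpha(p,r)\ge\sigma(\alpha)$ if $\alpha\le1/2$ and $p\ge r+2$, and also if $\alpha\ge1/2$ and $p\ge8r+4$.*

**Proof.** Let $\alpha\le1/2$. Take hubs $0,1,\dots,r+1$ and no named links. Terminal $i$ has the list $\{1,\dots,r+1\}$, and terminal $j_k$ has the list $\{0,k\}$ for $k=1,\dots,r+1$. All access costs are 1, and $M=2$.

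Any two lists meet, and any two hubs are at distance $2\alpha\le1$. So the layout is feasible. Some $k\ge1$ is missing from $A(i)$. Put $\phi=0$ on $\{0,k\}$ and $\phi=2\alpha$ elsewhere. This is a potential, and (4) holds for $i$ and $j_k$ with $Z=2+2\alpha$.

Now let $\alpha\ge1/2$, and put $\delta=2-\alpha$, $R=1+\alpha$ and $M=3=\delta+R$. Take two sides $T_0,T_1$ of $2r+1$ terminals each, and two hubs $k_u,l_u$ for each terminal $u$. This gives $8r+4$ hubs.

The list $L(u)$ contains $k_u$ and $l_u$ at access cost $\delta$. It also contains $l_v$ at access cost $R$ for each $v$ on the other side. Join $k_u$ to $l_u$ by a link of length $\delta$. Join $k_u$ to $k_v$ by a link of length $3-2\delta=2\alpha-1$ whenever $u$ and $v$ are on the same side.

If $u$ and $v$ are on the same side, then $u$ reaches $k_v$ at cost at most $3-\delta$, and hence both $v$ and $l_v$ at cost at most 3. If they are on opposite sides, then $u$ reaches $l_v$ at cost at most $R$, and hence both $v$ and $k_v$ at cost at most 3. So the layout is feasible.

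Since $r(4r+2)<(2r+1)^2$, there are $i\in T_0$ and $j\in T_1$ with $l_j\notin A(i)$ and $l_i\notin A(j)$. Put

$$\phi(k_i)=\phi(l_i)=\tfrac{3\alpha}2,\qquad\phi(k_u)=\tfrac\delta2,\quad\phi(l_u)=-\tfrac\delta2\quad(u\in T_0\setminus\{i\}).$$

Use the opposite values on $T_1$, with $j$ in place of $i$.

The named links are respected because $3\alpha/2-\delta/2=2\alpha-1$. The range of $\phi$ has length $3\alpha$. All other links have length at least $3\alpha$, except for the list links between $k_u$ and $l_u$, whose length is $2\alpha\delta\ge\delta$. Thus $\phi$ is a potential. Finally,

$$\delta+\tfrac{3\alpha}2=R+\tfrac\delta2=2+\tfrac\alpha2,$$

so (4) holds with $Z=4+\alpha$. ∎

The next result shows that the logarithm in Proposition 3.3 is necessary for every $\alpha>1/2$. Its proof is in the appendix.

**Proposition 4.4** *Let $\alpha>1/2$. If $p$ exceeds an absolute constant and $r\le\frac1{15}\sqrt{p\ln p}$, then*

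$$P_\alpha(p,r)\ge1+\min\Big\{\frac34,\ \frac{1+\alpha}{4-2\alpha}\Big\}.$$

This bound exceeds $\sigma(\alpha)$, since $3/4>(1+\alpha)/3$ and $4-2\alpha<3$.

## 5 Conclusions

We have determined the worst-case ratio between the optimal values of USApHCP and UMApHCP for every discount factor and every $p\ge180$. We have also shown that the price of $r$-allocation has two long flat stretches, and found both of their heights. Any fixed number of allocations has the same worst case as single allocation once $p$ is large enough. The second level begins at order $\sqrt p$ for $0<\alpha\le1/2$, and at order $\sqrt{p\log p}$ for $\alpha>1/2$.

These statements concern general metric costs. Planar Euclidean data behave better, as the cone construction of Yao [13] shows. For $r\ge2$, divide the plane around each node $i$ into $r$ equal cones, and allocate $i$ to the nearest hub in each nonempty cone. If $k'$ is the hub chosen in the cone of $k$, then $c_{kk'}\le c_{ik}-c_{ik'}+2c_{ik'}\sin(\pi/r)$. It follows that $z_r\le(1+2\alpha\sin(\pi/r))z_p$, whatever the value of $p$.

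We have not determined the price during the transition between the two levels, or for $r>(p-4)/8$ when $\alpha>1/2$. For $1/2<\alpha<2/3$, it also remains open whether the first level extends beyond order $p^{1/3}$.

## Appendix: Proof of Proposition 4.4

We first construct an intersecting family of sets, and then use it in a layout.

Let $m=\lfloor p/3\rfloor$, and let $K$ be a set of $m$ elements. For large $p$ we have $r\le\frac18\sqrt{m\ln m}$. We claim that there are $m$ pairwise intersecting subsets of $K$ such that every set of at most $r$ elements is disjoint from more than $r$ of them.

Form the $m$ subsets at random, including each element in each subset independently with probability $q=\sqrt{3\ln m/m}\le1/2$. Two given subsets are disjoint with probability $(1-q^2)^m\le m^{-3}$. So all pairs intersect with probability at least $1-1/m$.

For a fixed $r$-element set, the number of subsets disjoint from it is binomial with mean

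$$\mu=m(1-q)^r\ge m\exp(-2qr)\ge m^{1-\sqrt3/4}\ge m^{0.56}.$$

By the Chernoff bound, this number is at most $\mu/2$ with probability at most $\exp(-\mu/8)$. There are at most $m^r=\exp\big(O(m^{1/2}(\ln m)^{3/2})\big)$ sets of $r$ elements, and $\mu/2>r$ for large $m$. A union bound proves the claim.

Now put

$$R=\min\Big\{\frac34,\frac{1+\alpha}{4-2\alpha}\Big\}>\frac12,\qquad\delta=1-R,\qquad M=1.$$

The hubs are the elements of $K$, together with $k_u$ and $l_u$ for $u=1,\dots,m$. There are two kinds of terminals.

- Each of the $m$ subsets $S$ is a terminal. Its list contains the hubs in $S$ at access cost $1/2$, and all hubs $l_u$ at access cost $R$.
- Each $u\in\{1,\dots,m\}$ is a terminal. Its list contains $k_u$ and $l_u$ at access cost $\delta$, and all hubs in $K$ at access cost 1.

The named links have length $1/2$ between any two hubs of $K$, length $1-2\delta$ between any $k_u$ and $k_v$, and length $\delta$ between $k_u$ and $l_u$.

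Two subset terminals are connected at cost 1 through a common element. A terminal $S$ reaches all of $K$ at cost at most 1. It reaches $l_u$ at cost at most $R$, and hence both $u$ and $k_u$ at cost at most 1. A terminal $u$ reaches $K$ directly. It reaches $k_v$ at cost at most $1-\delta$, and hence both $v$ and $l_v$ at cost at most 1. So the layout is feasible.

Consider any sets $A(\cdot)$ as in Proposition 4.1. More than $mr$ pairs $(i,S)$ with $i\in\{1,\dots,m\}$ satisfy $A(i)\cap S=\emptyset$. At most $mr$ pairs satisfy $l_i\in A(S)$. Choose a pair with $A(i)\cap S=\emptyset$ and $l_i\notin A(S)$. Put $\phi=1/2$ on $S$ and $\phi=R$ on $K\setminus S$, and let

$$\phi(k_i)=\phi(l_i)=2R,\qquad\phi(k_u)=1,\quad\phi(l_u)=R\quad(u\ne i).$$

The named links are respected, since $R-1/2\le1/2$, $2R-1=1-2\delta$ and $1-R=\delta$. By the choice of $R$, the range of $\phi$ has length

$$2R-\tfrac12\le\min\{1,\ \alpha(\tfrac12+R),\ \alpha(1+\delta)\}.$$

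This covers the default links, and the list links with exactly one end in $K$. The remaining list links are of three kinds.

- Those inside $K$ have length at least $\alpha>1/2$.
- Those between $l_u$ and $l_v$ have length $2\alpha R\ge R$.
- Those between $k_u$ and $l_u$ have length $2\alpha\delta\ge\delta$.

In each case the length is at least the change in $\phi$, so $\phi$ is a potential.

Every $k\in A(i)$ satisfies $b_{ik}+\phi(k)=1+R$, and every $l\in A(S)$ satisfies $b_{Sl}-\phi(l)=0$. Hence (4) holds with $Z=1+R$, and Proposition 4.1 completes the proof. ∎
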